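# Exact Tracking and a Sharp 2/5 Disturbance Exponent for Periodically Sampled Adaptive Lyapunov-Based MPC of Second-Order Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Protoulis and Alexandridis recently proposed a robust adaptive Lyapunov-based model predictive controller for second-order systems with unknown drift, unknown constant control gain and external disturbances. Their theorems bring the tracking error into a ball, under continuous measurement and without hard input limits. This paper obtains exact tracking for the same class from one state sample per period, under hard state and input constraints. We assume a Lipschitz drift, known bounds on the plant, a reference that is feasible with a margin, and an initial error and sampling period below explicit thresholds. Samples are noise-free, and the input may vary between them. If the disturbance is eventually constant, the continuous-time state tracking error converges to zero. If it eventually stays within a known distance $\nu$ of an unknown constant, the ultimate error is $O(\nu^{2/5})$. The exponent is optimal: no deterministic controller improves it for sinusoidal references commensurate with the sampling period. The controller probes the plant by running slightly ahead of its own plan. It uses infinite-dimensional model sets, and no computational efficiency is claimed.

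## I. Introduction

Controllers for uncertain nonlinear systems are expected to track accurately while respecting limits on the state and the actuators. These requirements apply at every instant, whereas a digital controller sees the plant only at its sampling instants. When the dynamics are unknown, the samples can agree perfectly with the reference while an oscillation persists between them.

Model predictive control (MPC) handles constraints directly, and its adaptive variants refine the prediction model online. Tube-based designs guarantee constraint satisfaction under parametric uncertainty [2]. The certainty-equivalent scheme of Köhler [3] bounds the cumulative tracking error and converges in the absence of perturbations. However, it concerns setpoints of linearly parametrized discrete-time systems, and its state constraints are soft.

Funnel control needs no parametrization. Its sampled-data [4], predictive [5] and event-triggered [6] versions also control the error between input updates, but confine it to a band of positive width. Exact asymptotic tracking is available from funnel control [7] and from nonparametric adaptive control [8] when the plant is measured continuously.

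Learning-based results for large uncertainty classes include the feedback limits of Xie and Guo [9], Lipschitz interpolation [10], and the finite mistake bounds of Ho *et al.* [11]. These guarantees are stated in discrete time and do not cover intersample motion. For linear plants and references generated by an exosystem, that motion can be regulated exactly with a generalized hold [12].

Lyapunov-based MPC [13] obtains stability from a contractive constraint. Protoulis and Alexandridis [1] combine it with barrier functionals and neural adaptation for second-order systems with nonparametric uncertainty. Their Theorems 1 and 2 state boundedness, state constraint satisfaction and convergence of the errors to a ball, for disturbances that are constant up to finitely many jumps. The guaranteed radius is positive even without disturbances, and sampling enlarges it. Input limits are penalized but not enforced [1, Remark 7].

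This paper strengthens these guarantees for the system class of [1]. We assume known plant bounds, a reference that is feasible with a margin, a sufficiently small initial error, and noise-free samples with a fixed, sufficiently short period. The input may vary between samples. The contributions are:

- A Lyapunov-based MPC scheme is constructed that is recursively feasible and satisfies hard state and input constraints at all times, for every measurable disturbance within the assumed bound.
- The continuous-time tracking error converges to zero when the disturbance is eventually constant, with no excitation condition on the reference. If the disturbance eventually stays within a known distance $\nu$ of a constant, the ultimate state error is $O(\nu^{2/5})$ (Theorem 1).
- These conclusions extend to every initial state inside the constraints, without known plant bounds, if the input limit is large enough and the sampling period is small enough (Corollary 1).
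- For sinusoidal references commensurate with the sampling period, no deterministic controller improves the exponent $2/5$. Exact tracking also becomes impossible if all vanishing disturbances, or state-dependent gains, are admitted (Theorem 2).

To our knowledge, neither exact tracking from periodic samples nor the optimal disturbance exponent was previously known for this nonparametric class. The results concern achievable performance. Unlike the controller of [1], ours is not designed for real-time computation.

Section II formulates the problem. Section III gives the Lyapunov design and the central intersample estimate. Section IV presents the predictive controller and the main theorem, Section V proves the lower bounds, and Section VI concludes.

## II. Problem Formulation

### A. System Dynamics

As in [1], the plant is

$$\dot x_1=x_2,\qquad \dot x_2=g(x)+bu+d(t), \tag{1}$$

with output $x_1$. The drift $g=f_n+F$ collects the nominal and unknown dynamics, and we treat all of it as unknown. The constraints are $|x_i|<\bar x_i$ and $|u|\le\bar u$. Let $\mathcal D=[-\bar x_1,\bar x_1]\times[-\bar x_2,\bar x_2]$. On $\mathbb R^2$, $|\cdot|$ is the maximum norm.

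*Assumption 1:* The state is measured, without noise, only at the instants $t_k=kT$.

A *sampled-data controller* is a deterministic rule that maps $x(t_0),\dots,x(t_k)$ to a measurable input on $I_k=[t_k,t_{k+1})$ with $|u|\le\bar u$.

*Assumption 2:* Constants $L\ge1$, $M>0$ and $0<b_{\min}\le b_{\max}$ are known. The gain is a constant $b\in[b_{\min},b_{\max}]$, and $d$ is measurable with $|d|\le\bar D$. On $\mathcal D$, the drift is $L$-Lipschitz and $|g|+\bar D\le M$.

Functions on $\mathcal D$ are extended to $\mathbb R^2$ by composition with the projection onto $\mathcal D$. This preserves their bounds and Lipschitz constants. It does not affect the proposed closed loop, which stays in $\mathcal D$.

### B. Preliminaries

For a scalar function $v$ of time, boldface denotes the pair $\mathbf v=(v,\dot v)$. The supremum norm over the domain under consideration is $\|\cdot\|$. The space $W^{2,\infty}$ consists of the functions with Lipschitz derivative, and relations involving second derivatives hold almost everywhere.

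**Lemma 1.** *Let $LT\le1/2$. Suppose that $v\in W^{2,\infty}$ satisfies $|\ddot v|\le L|\mathbf v|+w$, with $w\ge0$, on an interval of length at most $T$. Then, for every $\tau$ in that interval,*

$$\|\mathbf v\|\le 2|\mathbf v(\tau)|+2\textstyle\int w .$$

*Proof.* Since $L\ge1$, we have $|\dot{\mathbf v}|\le L|\mathbf v|+w$. Integration from $\tau$ gives $\|\mathbf v\|\le|\mathbf v(\tau)|+LT\|\mathbf v\|+\int w$. ∎

### C. Control Problem Formulation

Given a reference $r$, we seek a sampled-data controller that satisfies the constraints for all $t\ge0$ and makes $\limsup_{t\to\infty}|x(t)-\mathbf r(t)|$ as small as possible.

*Assumption 3:* The reference $r\in C^2$ is known in advance. For a known $\mu>0$ and all $t\ge0$,

$$|r|\le\bar x_1-\mu,\qquad |\dot r|\le\bar x_2-\mu,\qquad |\ddot r-g(\mathbf r)|+\bar D\le b(\bar u-\mu). \tag{2}$$

Thus the true plant can follow $r$ within the constraints, with margin $\mu$, under every admissible disturbance.

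The designer also chooses tolerances $1\ge\nu_0\ge\nu_1\ge\dots>0$, with limit $\nu_\infty\ge0$. We say that $d$ *settles* if there are an integer $m\ge0$ and a constant $d_\infty\in[-\bar D,\bar D]$ such that

$$|d(t)-d_\infty|\le\nu_k\qquad\text{for all } t\in I_k,\ k\ge m. \tag{3}$$

The controller knows neither $m$ nor $d_\infty$.

*Remark 1:* Piecewise constant disturbances with finitely many jumps, as in [1, Remark 5], settle for every choice of tolerances. With $\nu_k=1/\ln(k+3)$, so does every admissible disturbance that converges at a polynomial rate. The choice $\nu_k\equiv\nu$ describes a persistent fluctuation of size $\nu$.

## III. Lyapunov Design

### A. Control and Adaptation Laws

Introduce the backstepping errors

$$z_1=x_1-r,\qquad z_2=x_2-\dot r+z_1, \tag{4}$$

so that $|x-\mathbf r|\le|z_1|+|z_2|\le2|z|$. They obey

$$\dot z_1=-z_1+z_2,\qquad \dot z_2=b(u-u_r)+\Gamma, \tag{5}$$

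where $u_r=(\ddot r-g(\mathbf r)-d)/b$ and $\Gamma=g(x)-g(\mathbf r)+z_2-z_1$. The assumptions give $|u_r|\le\bar u-\mu$ and $|\Gamma|\le(2L+2)|z|$. Since $z_1$ is a stable filter of $z_2$, we use $|z_2|$ as the Lyapunov function.

Choose a radius $\rho>0$ and the sampling period such that

$$2\rho<\mu,\qquad (2L+3)\rho\le\frac{b_{\min}\mu}{2},\qquad T\le\frac{\rho}{4b_{\max}\bar u}. \tag{6}$$

Because $\mu\le\bar u$, these conditions imply $LT\le1/2$. Safety is enforced by the rule

$$u(t)=-\bar u\operatorname{sgn}z_2(t_k)\ \text{ on } I_k\qquad\text{whenever } |z_2(t_k)|>\rho/2. \tag{7}$$

Threshold safeguards of this kind are known from bang-bang and sampled-data funnel control [14], [4].

For adaptation we use set membership [15]. Let $\Theta$ be the set of models $\theta=(f_\theta,b_\theta)$ such that $f_\theta$ is $L$-Lipschitz on $\mathcal D$, $|f_\theta|\le M$, $b_\theta\in[b_{\min},b_{\max}]$, and

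$$|\ddot r-f_\theta(\mathbf r)|\le b_\theta(\bar u-\mu)\qquad\text{for all }t\ge0.$$

It contains $(g+d_\infty,b)$ for every $|d_\infty|\le\bar D$. Equip $\Theta$ with the metric

$$\operatorname{dist}(\theta,\theta')=\|f_\theta-f_{\theta'}\|+\bar u|b_\theta-b_{\theta'}|.$$

By the Arzelà–Ascoli theorem, $\Theta$ is compact. Hence the largest number $N(\delta)$ of models with pairwise distances exceeding $\delta>0$ is finite.

Let $\Phi_\theta(x,u)$ be the state reached after time $T$ by $\ddot y=f_\theta(\mathbf y)+b_\theta u$ from the state $x$. For $|u|\le\bar u$, Lemma 1 gives

$$|\Phi_\theta(x,u)-\Phi_{\theta'}(x,u)|\le\operatorname{dist}(\theta,\theta'). \tag{8}$$

Since the settling time is unknown, a new estimator is started at every sampling instant. For $0\le j\le k$, define

$$\Theta_{j,k}=\big\{\theta\in\Theta:\ |\Phi_\theta(x(t_i),u|_{I_i})-x(t_{i+1})|\le\nu_i\ \text{ for } j\le i<k\big\}. \tag{9}$$

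These sets shrink with $k$ and grow with $j$, and $\Theta_{k,k}=\Theta$. The estimate $\hat\theta_k=(\hat f_k,\hat b_k)$ is any element of the nonempty set $\Theta_{j,k}$ with the least $j$. It therefore belongs to *every* nonempty $\Theta_{j,k}$.

### B. Closed-loop Analysis

**Proposition 1.** *Let Assumptions 1–3 and (6) hold, and let $|z(0)|\le\rho$. Every sampled-data controller that obeys (7) ensures $|z(t)|\le\rho$ for all $t\ge0$. In each period in which (7) is active,*

$$|z_2(t)|\le e^{-(t-t_k)}|z_2(t_k)|. \tag{10}$$

*Proof.* Assume $|z(t_k)|\le\rho$, and put $\rho'=\rho(2L+3)/(2L+2)$. As long as $|z|\le\rho'$, we have $|\Gamma|\le b\mu/2$. Then $|\dot z_2|\le2b_{\max}\bar u$, so $z_2$ moves by at most $\rho/2$ during the period.

If $|z_2(t_k)|\le\rho/2$, this gives $|z_2|\le\rho$. Otherwise $z_2$ keeps its sign, and (5) and (7) give

$$\tfrac{d}{dt}|z_2|\le-b\mu/2\le-\rho\le-|z_2(t_k)|,$$

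which implies (10). In both cases $|z_2|\le\rho$, and then $|z_1|\le\rho$ by (5). The level $\rho'$ is therefore never reached, and the claim follows by induction on $k$. ∎

The sets (9) test a model only at the ends of the periods. We now show that end-point tests along nearby trajectories also constrain its error inside a period.

Fix a model $\hat\theta=(\hat f,\hat b)\in\Theta$. For $\zeta\in W^{2,\infty}[0,T]$, the input that makes this model follow $\zeta$ is

$$U[\zeta]=\big(\ddot\zeta-\hat f(\boldsymbol\zeta)\big)/\hat b .$$

A *plan* is a curve $\xi\in W^{2,\infty}[0,T]$ with $|\dot\xi|\le\bar x_2$ and $|U[\xi]|\le\bar u-\mu/2$. Its *probes* of size $\varepsilon$ form the set

$$\mathcal P(\varepsilon)=\big\{\zeta\in W^{2,\infty}[0,T]:\ \boldsymbol\zeta(0)=\boldsymbol\xi(0),\ \|\boldsymbol\zeta-\boldsymbol\xi\|\le\varepsilon,\ |U[\zeta]|\le\bar u\big\}.$$

For a second model $\theta\in\Theta$, let $Y[\zeta]$ be its output under the input $U[\zeta]$, started from $\boldsymbol\xi(0)$.

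**Lemma 2.** *Let $LT\le1/2$. There is a constant $c_0$, depending only on $L,M,b_{\min},b_{\max},\bar u,\bar x_2,\mu,T$, with the following property. If $0<\varepsilon\le1$ and*

$$|\mathbf Y[\zeta](T)-\boldsymbol\zeta(T)|\le3\varepsilon^{5/2}\qquad\text{for all }\zeta\in\mathcal P(\varepsilon), \tag{11}$$

*then $\|\mathbf Y[\zeta]-\boldsymbol\xi\|\le c_0\varepsilon$ for all $\zeta\in\mathcal P(\varepsilon)$.*

The proof draws on two classical ideas. Comparing states through a common continuation of the input comes from realization theory [16]. Comparing a solution with its own time shift is used to bound the periods of Lipschitz systems from below [17], [18].

*Proof.* Put $h=\sqrt\varepsilon$. All $O(\cdot)$ constants depend only on the quantities listed in the lemma. With $A=\bar x_2+M+b_{\max}\bar u$, we have $|\dot{\boldsymbol\xi}|\le A$ and $\|\mathbf Y[\zeta]-\boldsymbol\xi\|\le2AT$. The claim is therefore immediate for $h>T/8$, and we assume $h\le T/8$.

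Let $\kappa=b_\theta/\hat b$ and $W[\zeta]=Y[\zeta]-\kappa\zeta$. The input cancels from this combination:

$$\ddot W[\zeta]=H(\mathbf W[\zeta],\boldsymbol\zeta),\qquad H(p,q):=f_\theta(p+\kappa q)-\kappa\hat f(q). \tag{12}$$

The function $H$ is bounded by $(1+\kappa)M$. It is $L$-Lipschitz in $p$ and $2\kappa L$-Lipschitz in $q$.

Write $W_0=W[\xi]$ and $\Delta[\zeta]=W[\zeta]-W_0$. For every probe, $\boldsymbol\Delta[\zeta](0)=0$, so (12) and Lemma 1 give

$$|\ddot\Delta[\zeta]|\le L|\boldsymbol\Delta[\zeta]|+2\kappa L|\boldsymbol\zeta-\boldsymbol\xi|,\qquad \|\boldsymbol\Delta[\zeta]\|\le4\kappa L\int_0^T|\boldsymbol\zeta-\boldsymbol\xi|\,dt. \tag{13}$$

Applying (11) to $\zeta$ and to $\xi$ gives

$$\boldsymbol\Delta[\zeta](T)=(1-\kappa)\big(\boldsymbol\zeta(T)-\boldsymbol\xi(T)\big)+O(h^5). \tag{14}$$

*1st Step: Construction of probes.* Let $s=\sigma h^3$, with $\sigma\in(0,1]$ fixed below. For $t\le T-h$, put $S(t)=\xi(t+s)-\xi(t)$, so that $|\mathbf S|\le As$.

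Call $\chi\in W^{2,\infty}[0,T]$ a *profile* if

$$0\le\chi\le1,\quad \boldsymbol\chi(0)=0,\quad \chi=0\text{ on }[T-h,T],\quad |\dot\chi|\le20/h,\quad |\ddot\chi|\le20/h^3 .$$

Set $\xi_\chi=\xi+\chi S$. Where $\chi=1$, this curve runs ahead of the plan by the time $s$. We have

$$|\boldsymbol\xi_\chi-\boldsymbol\xi|\le As(1+|\dot\chi|)\le21A\sigma h^2 \tag{15}$$

and

$$\ddot\xi_\chi(t)=(1-\chi)\ddot\xi(t)+\chi\ddot\xi(t+s)+2\dot\chi\dot S+\ddot\chi S .$$

Consequently, $U[\xi_\chi](t)$ differs from the convex combination $(1-\chi)U[\xi](t)+\chi U[\xi](t+s)$ by at most $(60+22L)A\sigma/b_{\min}$.

Consider also the terminal pulse $\xi_{\rm p}=\xi+\frac\sigma2(t-T+h^2)_+^2$, where $(a)_+=\max(a,0)$. It satisfies $\|\boldsymbol\xi_{\rm p}-\boldsymbol\xi\|\le\sigma h^2$ and $|U[\xi_{\rm p}]-U[\xi]|\le(1+L)\sigma/b_{\min}$.

Fix $\sigma$, independently of $h$, so that $21A\sigma\le1$ and both input deviations are at most $\mu/2$. Then $\xi_{\rm p}$ and all the curves $\xi_\chi$ lie in $\mathcal P(\varepsilon)$.

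*2nd Step: The gains nearly agree.* The pulse has size $O(h^2)$ and lasts for a time $h^2$. Thus (13) gives $\dot\Delta[\xi_{\rm p}](T)=O(h^4)$. By (14), the same quantity equals $(1-\kappa)\sigma h^2+O(h^5)$. Hence

$$1-\kappa=O(h^2). \tag{16}$$

*3rd Step: Comparison of profiles.* Write $\Delta_\chi=\Delta[\xi_\chi]$. If two profiles agree on $[0,t]$, then so do the corresponding functions $\Delta_\chi$, by uniqueness for (12).

If instead $\chi=\chi'$ on $[t,T]$, then $v=\Delta_\chi-\Delta_{\chi'}$ satisfies $|\ddot v|\le L|\mathbf v|$ there. Moreover, $\mathbf v(T)=O(h^5)$ by (14). Lemma 1 yields

$$\chi=\chi'\text{ on }[t,T]\quad\Longrightarrow\quad\boldsymbol\Delta_\chi(t)-\boldsymbol\Delta_{\chi'}(t)=O(h^5). \tag{17}$$

For every profile, (13) and (15) also give

$$\ddot\Delta_\chi=O(h^2). \tag{18}$$

Let $\beta(\eta)$ equal $1$ for $\eta\le0$, $1-3\eta^2+2\eta^3$ on $[0,1]$, and $0$ for $\eta\ge1$. Then $|\beta'|\le3/2$ and $|\beta''|\le6$. The profile

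$$\bar\chi(t)=\beta(1-t/h)\,\beta\big((t-T+2h)/h\big)$$

equals $1$ on $[h,T-2h]$ and has $\int|\dot{\bar\chi}|=2$. By (13) and the first inequality in (15), uniformly in $a\in[0,1]$,

$$\|\boldsymbol\Delta_{a\bar\chi}\|=O(h^3),\qquad \ddot\Delta_{a\bar\chi}=O(h^3)\ \text{ on }[h,T-2h]. \tag{19}$$

*4th Step: A symmetry gains two orders.* We claim that

$$\Delta_{\bar\chi}=O(h^5)\qquad\text{on } J:=[2h,T-4h]. \tag{20}$$

Fix $t_*\in J$ and take the symmetric profile $\chi(t)=\beta(|t-t_*|/h)$. For $\tau\in[t_*-h,t_*+h]$, put $a=\chi(\tau)$ and $\beta_\tau(t)=\beta((t-\tau)/h^2)$, and define

$$\tilde\chi=\beta_\tau\chi+(1-\beta_\tau)\,a\bar\chi .$$

This function takes values in $[0,1]$. It equals $\chi$ on $[0,\tau]$ and $a\bar\chi$ on $[\tau+h^2,T]$. On $[\tau,\tau+h^2]\subset[h,T-2h]$, it equals $a+\beta_\tau(\chi-a)$, with $|\chi-a|\le3h/2$. There

$$|\dot{\tilde\chi}|\le\frac{9/4+3/2}{h},\qquad |\ddot{\tilde\chi}|\le\frac{9+9/2+6}{h^3},$$

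so $\tilde\chi$ is a profile. Using (18), (17) and (19) in turn,

$$\begin{aligned}
\dot\Delta_\chi(\tau)=\dot\Delta_{\tilde\chi}(\tau)&=\dot\Delta_{\tilde\chi}(\tau+h^2)+O(h^4)\\
&=\dot\Delta_{a\bar\chi}(\tau+h^2)+O(h^4)\\
&=\dot\Delta_{a\bar\chi}(t_*)+O(h^4).
\end{aligned}$$

The term $\dot\Delta_{a\bar\chi}(t_*)$ depends on $\tau$ only through $a=\chi(\tau)$. Since $\chi$ is symmetric about $t_*$,

$$\dot\Delta_\chi(t_*+\eta)-\dot\Delta_\chi(t_*-\eta)=O(h^4),\qquad 0\le\eta\le h.$$

Integrating over $\eta$ gives

$$\Delta_\chi(t_*+h)-2\Delta_\chi(t_*)+\Delta_\chi(t_*-h)=O(h^5).$$

The profile $\chi$ agrees with the zero profile before $t_*-h$ and after $t_*+h$. Thus $\Delta_\chi(t_*-h)=0$, and $\Delta_\chi(t_*+h)=O(h^5)$ by (17). It follows that $\Delta_\chi(t_*)=O(h^5)$.

Finally, let $\chi'$ equal $\chi$ on $[0,t_*]$ and $\bar\chi$ on $[t_*,T]$. This is a profile, because both pieces have value $1$ and slope $0$ at $t_*$. We have $\Delta_{\chi'}(t_*)=\Delta_\chi(t_*)$, so (17) applied to $\chi'$ and $\bar\chi$ proves (20).

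*5th Step: Time invariance.* On $J$, define

$$E(t)=\frac{W_0(t+s)-W[\xi_{\bar\chi}](t)}{s}=\frac{W_0(t+s)-W_0(t)}{s}-\frac{\Delta_{\bar\chi}(t)}{s}.$$

On this interval $\boldsymbol\xi_{\bar\chi}(t)=\boldsymbol\xi(t+s)$. Hence $W_0(\cdot+s)$ and $W[\xi_{\bar\chi}]$ solve the same equation (12), and

$$|\ddot E|\le L|\mathbf E|. \tag{21}$$

By (12) and $\dot W_0(0)=(1-\kappa)\dot\xi(0)$, both $\dot W_0$ and $\ddot W_0$ are $O(1)$. Equation (12) then shows that $\ddot W_0$ is Lipschitz in time with constant $O(1)$. Since $s=\sigma h^3$, (19) gives $\mathbf E=O(1)$ on $J$, and (20) gives $E=\dot W_0+O(h^2)$ on $J$.

Extend $E$ to $[0,T]$ along its tangent lines at the ends of $J$. Then (21) still holds, and $\ddot E=O(1)$. The remainder $R=\dot W_0-E$ satisfies $\ddot R=O(1)$ on $[0,T]$ and $R=O(h^2)$ on $J$, an interval of length at least $2h$. Taylor's formula with step $h$ gives $\dot R=O(h)$ at both ends of $J$. Every point of $[0,T]$ is within $4h$ of $J$, so $R=O(h^2)$ on $[0,T]$.

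By (11) and (16), $\dot W_0$ is $O(h^2)$ at $0$ and at $T$, and hence so is $E$. The mean value theorem provides a point at which $\dot E=O(h^2)$. Integrating (21) from that point, and $\dot E$ from $0$, yields

$$\|\dot E\|\le O(h^2)+LT\|\mathbf E\|,\qquad \|E\|\le O(h^2)+T\|\mathbf E\| .$$

Since $T\le LT\le1/2$, we obtain $\|\mathbf E\|=O(h^2)$ and therefore $\|\dot W_0\|=O(h^2)$.

For any $\zeta\in\mathcal P(\varepsilon)$, (13) and (16) now give

$$\dot Y[\zeta]-\dot\xi=\dot W_0+\dot\Delta[\zeta]+\kappa(\dot\zeta-\dot\xi)+(\kappa-1)\dot\xi=O(h^2).$$

Integration from $Y[\zeta](0)=\xi(0)$ completes the proof. ∎

## IV. Predictive Controller

### A. Contractive Constraint and Optimal Control Problem

When (7) is inactive, the controller solves the following optimal control problem (OCP), with horizon $N_p\ge1$ and weights $Q_1,Q_2,R_1\ge0$:

$$\begin{aligned}
\min_{u}\ &\int_{t_k}^{t_k+N_pT}\big(Q_1\hat z_1^2+Q_2\hat z_2^2+R_1u^2\big)\,dt\\
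\text{s.t. }\ &\dot{\hat x}_1=\hat x_2,\quad \dot{\hat x}_2=\hat f_k(\hat x)+\hat b_ku,\quad \hat x(t_k)=x(t_k),\\
&|\hat x_i|\le\bar x_i-\mu+2\rho\ \ (i=1,2),\qquad |u|\le\bar u-\mu/2,\\
&|\hat z_2(t)|\le e^{-(t-t_k)}|z_2(t_k)|\quad\text{for }t\in[t_k,t_{k+1}].
\end{aligned} \tag{22}$$

Here $\hat z$ is obtained from $\hat x$ by (4). The last line is the contractive constraint. As in [13] and [1], it concerns only the beginning of the horizon, and no terminal ingredients are used.

**Proposition 2.** *Under Assumptions 2–3 and (6), problem (22) is feasible and has a minimizer whenever $|z(t_k)|\le\rho$ and $\hat\theta_k\in\Theta$.*

*Proof.* Consider the trajectory with $\dot{\hat z}_2=-\hat z_2$ and $\dot{\hat z}_1=-\hat z_1+\hat z_2$. It satisfies the contractive constraint and $|\hat z|\le\rho$, so it also satisfies the state constraints. By (5), written for the model $\hat\theta_k$, its input is $\hat u_r-(\hat\Gamma+\hat z_2)/\hat b_k$. The magnitude of this input is at most

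$$\bar u-\mu+(2L+3)\rho/b_{\min}\le\bar u-\mu/2 .$$

Along a subsequence of any minimizing sequence, the inputs converge weakly-* and the states converge uniformly. The limit is feasible because the dynamics are affine in $u$. It is optimal by weak lower semicontinuity of the cost. ∎

### B. Sampled-data Implementation

Put $\varepsilon_j=\nu_j^{2/5}$. At time $t_k$, the controller acts as follows, making all selections by fixed rules.

1. If $|z_2(t_k)|>\rho/2$, apply (7), set $j_k=\infty$, and wait for the next sample.
2. Otherwise, select $\hat\theta_k$ and solve (22). Let $\xi_k(t)=\hat x_1(t_k+t)$, $t\in[0,T]$, be the plan. Let $U_k$ and $\mathcal P_k$ be the associated input map and probe sets.
3. Call an index $j\le k$ *unresolved* if some $\zeta\in\mathcal P_k(\varepsilon_j)$ and $\theta,\theta'\in\Theta_{j,k}$ satisfy
$$|\Phi_\theta(x(t_k),U_k[\zeta])-\Phi_{\theta'}(x(t_k),U_k[\zeta])|>3\nu_j. \tag{23}$$
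4. If an unresolved index exists, let $j_k$ be the least one, and apply $U_k[\zeta]$ for a corresponding probe $\zeta$. Otherwise, apply $U_k[\xi_k]$ and set $j_k=\infty$.

Experimenting where consistent models disagree is a principle of active learning [19]. The packing argument below is close to the consistent-model analysis of [11].

### C. Closed-loop Guarantees

**Theorem 1.** *Let Assumptions 1–3 and (6) hold, and let $|z(0)|\le\rho$. There is a constant $C$, depending only on $L,M,b_{\min},b_{\max},\bar u,\bar x_2,\mu,T$, such that the controller of Section IV-B has the following properties.*

1. *The OCP is feasible whenever it is posed. For all $t\ge0$,*
$$|u(t)|\le\bar u,\qquad |z(t)|\le\rho,\qquad |x_i(t)|<\bar x_i\quad(i=1,2),$$
*and the estimates remain in the compact set $\Theta$.*

2. *If $d$ settles in the sense of (3), then*
$$\limsup_{t\to\infty}|x(t)-\mathbf r(t)|\le C\nu_\infty^{2/5}. \tag{24}$$
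*Moreover, for every $j\ge m$, with $B_j=j+\sum_{i=0}^jN(\nu_i/2)$,*
$$\int_0^\infty\big(|x(t)-\mathbf r(t)|-C\nu_j^{2/5}\big)_+\,dt\le4\rho(1+B_j). \tag{25}$$

3. *If $\nu_\infty=0$, then $x(t)-\mathbf r(t)\to0$ for every settling disturbance. This includes every admissible disturbance that is constant after a finite time.*

*Proof.* Every applied input satisfies $|u|\le\bar u$, and (7) is obeyed. Property 1 follows from Propositions 1 and 2, together with $|x-\mathbf r|\le2\rho<\mu$.

Next, we show that each index $i$ is selected at most $N(\nu_i/2)$ times. Suppose that $j_k=i$. By (23), one of the two models, say $\theta^{k}\in\Theta_{i,k}$, mispredicts $x(t_{k+1})$ by more than $3\nu_i/2$. For $k'>k$, every member of $\Theta_{i,k'}$ mispredicts that sample by at most $\nu_k\le\nu_i$. By (8), its distance from $\theta^k$ exceeds $\nu_i/2$. The models $\theta^k$ with $j_k=i$ thus have pairwise distances exceeding $\nu_i/2$, which proves the count.

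Now assume (3), and let $\theta^*=(g+d_\infty,b)$. Consider a period $I_k$ with $k\ge m$. By Lemma 1, the true state differs by at most $2T\nu_k\le\nu_k$ from the response of $\theta^*$ to the same input from $x(t_k)$. Therefore $\theta^*\in\Theta_{j,k}$ whenever $m\le j\le k$.

Fix $j\ge m$, and define the set of exceptional periods

$$\mathcal E=\{k:\ k<j\ \text{ or }\ j_k\le j\}.$$

It has at most $B_j$ elements.

Let $k\notin\mathcal E$ be a period in which the OCP is solved. The set $\Theta_{j,k}$ contains $\theta^*$, so it is nonempty and also contains $\hat\theta_k$. Since $j\le k$ and $j<j_k$, inequality (23) fails for this pair and every $\zeta\in\mathcal P_k(\varepsilon_j)$. Moreover,

$$\Phi_{\hat\theta_k}(x(t_k),U_k[\zeta])=\boldsymbol\zeta(T),\qquad \nu_j=\varepsilon_j^{5/2}.$$

Hence (11) holds with $\theta=\theta^*$ and $\varepsilon=\varepsilon_j$.

The applied input comes either from the plan or from a probe of size $\varepsilon_{j_k}\le\varepsilon_j$. In both cases the curve lies in $\mathcal P_k(\varepsilon_j)$. Lemma 2 therefore gives, throughout the period,

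$$|x(t)-\hat x(t)|\le c_0\varepsilon_j+\nu_k\le(c_0+1)\varepsilon_j .$$

With $c_1=2(c_0+1)$, the contractive constraint yields

$$|z_2(t)|\le e^{-(t-t_k)}|z_2(t_k)|+c_1\varepsilon_j+\rho\,\mathbf 1_{\mathcal E}(k),\qquad t\in[t_k,t_{k+1}]. \tag{26}$$

By (10), this inequality also holds when (7) is active. It holds for $k\in\mathcal E$ because $|z_2|\le\rho$. It is thus valid for every $k$.

Iterating (26) and using $e^T\le2$, we obtain $|z_2(t)|\le c_2\varepsilon_j+\alpha_2(t)$, where

$$c_2=\frac{2c_1}{1-e^{-T}},\qquad \alpha_2(t)=\rho e^{-t}+2\rho\sum_{i\in\mathcal E,\ t_i\le t}e^{-(t-t_i)} .$$

The first equation in (5) then gives $|z_1(t)|\le c_2\varepsilon_j+\alpha_1(t)$, where

$$\alpha_1(t)=\rho e^{-t}+\int_0^te^{-(t-\tau)}\alpha_2(\tau)\,d\tau .$$

Since $\mathcal E$ is finite, $\alpha_1$ and $\alpha_2$ tend to zero, and $\int_0^\infty(\alpha_1+\alpha_2)\,dt\le\rho(3+4B_j)$. Setting $C=2c_2$, we have

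$$|x-\mathbf r|\le C\nu_j^{2/5}+\alpha_1+\alpha_2 .$$

This proves (25). Letting $t\to\infty$ and then $j\to\infty$ proves (24), and property 3 is the case $\nu_\infty=0$. ∎

*Remark 2:* The proof uses only the feasibility of the plan. The cost in (22) may be changed freely, and any feasible point may replace the minimizer.

The theorems of [1] allow any initial state inside the constraints and impose no input limit. The following corollary, proved in the Appendix, covers that setting.

**Corollary 1.** *Let $g$ be locally Lipschitz, $b>0$, and $d$ measurable with $|d|\le\bar D$. Let $r\in C^2$ satisfy $\|r\|<\bar x_1$, $\|\dot r\|<\bar x_2$ and $\|\ddot r\|<\infty$, and let $|x_i(0)|<\bar x_i$. There is a family of sampled-data controllers, indexed by $(\bar u,T)$ and using no bounds on $g$, $b$ or $d$, with the following property. For every sufficiently large $\bar u$ and, given $\bar u$, every sufficiently small $T$, the constraints hold for all $t\ge0$, and (24) holds whenever $d$ settles. The thresholds on $\bar u$ and $T$ depend on $g$, $b$, $\bar D$, $r$ and $x(0)$.*

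*Remark 3:* Exact tracking requires inputs that vary between samples. For $g=d=0$, a zero-order hold makes $x_2$ affine on every $I_k$. Then $x_2-\dot r$ cannot tend to zero when $r$ is a nonconstant sinusoid.

## V. Limits of Performance

### A. Setup Description

Let $r(t)=r_0\sin\omega t$, where $r_0,\omega>0$ and $\omega T/2\pi$ is rational. Let $x(0)=\mathbf r(0)$ and $LT\le1/2$. Suppose that the double integrator, with $g=0$ and gain $b$, satisfies Assumptions 2 and 3 with slack:

$$0<\bar D<M,\qquad r_0\omega^2+\bar D<b(\bar u-\mu). \tag{27}$$

### B. Results

**Theorem 2.** *In this setup there are $c,\bar\nu>0$ such that the following statements hold for every sampled-data controller.*

1. *For each $\nu\in(0,\bar\nu]$, some plant (1) satisfying Assumptions 2–3, with $g$ smooth on $\mathcal D$ and $|d(t)|\le\nu$ for all large $t$, has*
$$\limsup_{t\to\infty}|x(t)-\mathbf r(t)|\ge c\,\nu^{2/5}.$$
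2. *Some plant (1) satisfying Assumptions 2–3, with $g$ smooth on $\mathcal D$ and $d(t)\to0$, has $x-\mathbf r\not\to0$.*
3. *Some smooth undisturbed plant $\dot x_1=x_2$, $\dot x_2=g(x)+\tilde b(x_1)u$, with $g$ and $\tilde b-b$ arbitrarily small in $C^1(\mathcal D)$, has $x-\mathbf r\not\to0$.*

*Proof.* The samples $r(t_k)$ take finitely many values. Choose a closed interval $K\subset(-r_0,r_0)$ of positive length that contains none of them, and let $y_*$ be its midpoint. We have $|\dot r|=V(r)$, where $V(\eta)=\omega\sqrt{r_0^2-\eta^2}$ is smooth near $K$ and bounded below there by some $v_0>0$.

Fix a controller. Let $y$ and $u$ be its closed-loop output and input on the double integrator with $d=0$.

We first show how a disturbance makes another drift $g$ produce the same samples. On $[t_k,t_{k+1}]$, let $p_k$ solve

$$\ddot p_k=g(\mathbf p_k)+bu,\qquad \mathbf p_k(t_k)=\mathbf y(t_k),$$

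and put $e_k=\mathbf p_k(t_{k+1})-\mathbf y(t_{k+1})$. Let $\pi_k$ be the polynomial of degree at most three with $\boldsymbol\pi_k(t_k)=0$ and $\boldsymbol\pi_k(t_{k+1})=e_k$.

The function $\tilde y$ that equals $p_k-\pi_k$ on each $I_k$ is $C^1$ and has the same state samples as $y$. It solves (1) with the input $u$ and the disturbance

$$d=g(\mathbf p_k)-g(\tilde{\mathbf y})-\ddot\pi_k .$$

Since the controller is deterministic, $\tilde y$ is the closed-loop output of this plant. If $g$ is $L$-Lipschitz, then for some $c_3=c_3(L,T)$,

$$|d|+|\tilde{\mathbf y}-\mathbf p_k|\le c_3|e_k|\ \text{ on }I_k,\qquad |e_k|\le\|\mathbf p_k-\mathbf y\|\le T\|g\|. \tag{28}$$

By (27) and (28), the plant satisfies Assumptions 2–3 once $\|g\|$ is below a threshold independent of the controller.

*Statement 1.* Take a smooth $\varphi\ne0$ supported in $[-1,1]$ with

$$\int\varphi(\eta)\,d\eta=\int\eta\varphi(\eta)\,d\eta=0,\qquad \bar x_2\|\varphi''\|+\|\varphi'\|\le L .$$

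Put $\gamma=\|\varphi\|/3$. For small $\ell>0$, define

$$\phi(\eta)=\ell^2\varphi\big((\eta-y_*)/\ell\big),\qquad g(x)=\phi'(x_1)\,x_2\quad\text{on }\mathcal D .$$

Then $g$ is $L$-Lipschitz and $\|g\|=O(\ell)$. In this part, all constants and smallness conditions on $\ell$ are independent of the controller.

If $\limsup|\mathbf y-\mathbf r|\ge\gamma\ell^2$, take the double integrator itself. Otherwise, $|\mathbf y-\mathbf r|\le\gamma\ell^2$ on $[t_k,t_{k+1}]$ for all large $k$. For these $k$, we have $\mathbf p_k\in\mathcal D$ by (28), and $\phi(y(t_k))=0$. Integrating $\ddot p_k-\ddot y=\phi'(p_k)\dot p_k$ gives

$$\dot p_k-\dot y=\phi(p_k). \tag{29}$$

In particular, $\mathbf p_k-\mathbf r=O(\ell^2)$. Thus $\phi(p_k(t_{k+1}))=0$, and

$$e_k=\Big(\int_{I_k}\phi(p_k)\,dt,\ 0\Big).$$

The set $\{t\in I_k:r(t)\in K\}$ consists of a bounded number of intervals, on each of which $r$ crosses all of $K$. Outside them, $\phi(p_k)=0$. On each of them, $p_k$ is monotone, crosses the support of $\phi$, and has $|\dot p_k|=V(p_k)+O(\ell^2)$. Each interval therefore contributes

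$$\int\phi(\eta)\Big(\frac1{V(\eta)}+O(\ell^2)\Big)\,d\eta=O(\ell^5).$$

The last equality holds because $\int|\phi|=O(\ell^3)$, $\phi$ is orthogonal to affine functions, and $1/V$ is affine up to $O(\ell^2)$ on the support of $\phi$. By (28), there is a constant $c_4>0$ such that

$$|d|+|\tilde{\mathbf y}-\mathbf p_k|\le c_4\ell^5\qquad\text{on }I_k\text{ for all large }k .$$

At arbitrarily late times, $p_k$ passes through a maximizer of $|\phi|$. At those times, (29) gives

$$|\dot{\tilde y}-\dot r|\ge3\gamma\ell^2-\gamma\ell^2-c_4\ell^5\ge\gamma\ell^2 .$$

Choosing $\ell=(\nu/c_4)^{1/5}$ proves statement 1 with $c=\gamma c_4^{-2/5}$.

For the remaining statements we may assume $\mathbf y-\mathbf r\to0$, since otherwise the double integrator proves both.

*Statement 2.* Take a smooth, nonzero, $2\pi/\omega$-periodic function $q$, supported in the interiors of the time intervals on which $r$ rises through $K$. Then $\mathbf q(t_k)=0$ for all $k$. If $q$ is small in $C^3$, then $r+q$ also rises through $K$ on these intervals, with speed at least $v_0/2$.

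Define $\psi$ on $K$ by $\psi(r+q)=\ddot q$ along such an interval, and set $\psi=0$ outside $K$. Let $g(x)=\psi(x_1)\lambda(x_2)$, where $\lambda$ is smooth, vanishes on $(-\infty,0]$, and equals $1$ on $[v_0/2,\infty)$. Scaling down $q$ makes this smooth drift arbitrarily small in $C^1(\mathcal D)$. By construction, $\ddot q=g(\mathbf r+\mathbf q)$ for all $t$.

The function $v=p_k-y-q$ satisfies $\mathbf v(t_k)=0$ and

$$|\ddot v|=|g(\mathbf p_k)-g(\mathbf r+\mathbf q)|\le L|\mathbf v|+L|\mathbf y-\mathbf r| .$$

By Lemma 1, its norm $\|\mathbf v\|$ on $[t_k,t_{k+1}]$ tends to zero as $k\to\infty$. Hence $e_k=\mathbf v(t_{k+1})\to0$. Now (28) gives $d\to0$ and $\tilde y-r-q\to0$, so the oscillation $q$ persists.

*Statement 3.* Only finitely many samples $y(t_k)$ lie in $K$, so some open subinterval of $K$ contains none. Take a smooth $\phi\ne0$ supported in that subinterval and small in $C^3$. Then $\tilde y=y+\phi(y)$ has the same state samples as $y$, and

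$$\ddot{\tilde y}=\phi''(y)\,\dot y^2+\big(1+\phi'(y)\big)\,bu .$$

The map $\mathbf y\mapsto\tilde{\mathbf y}$ is a diffeomorphism of $\mathbb R^2$. In the coordinates $\tilde{\mathbf y}$, this equation defines a plant on $\mathbb R^2$ of the required form, with closed-loop output $\tilde y$. Finally, $\tilde y-r=\phi(r)+o(1)$ does not tend to zero. ∎

*Remark 4:* Suppose that (6) also holds. Theorem 1 with $\nu_k\equiv\nu$ and Theorem 2 show that the minimax ultimate state error in this setup has exact order $\nu^{2/5}$ as $\nu\to0$, with $T$ fixed. In particular, no controller achieves a bound proportional to $\nu$. Statement 2 shows that condition (3) cannot be replaced by mere convergence of $d$.

## VI. Conclusions

Under Assumptions 1–3, with the initial error and sampling period restricted as in Theorem 1, an adaptive Lyapunov-based MPC scheme achieves exact continuous-time tracking from periodic samples whenever the disturbance is eventually constant. It satisfies hard state and input constraints throughout. A residual disturbance fluctuation of known size $\nu$ leaves an ultimate state error $O(\nu^{2/5})$, and this exponent is optimal among deterministic controllers in the worst case over plants and references.

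The model sets and the search for probes are infinite-dimensional, and the transient bound involves packing numbers that can be very large. Efficient implementations, measurement noise and the optimal exponent for higher-order systems remain to be studied.

## Appendix: Proof of Corollary 1

We first modify the reference on a bounded time interval. Let $\lambda:[0,\infty)\to[0,1]$ be smooth, equal to $1$ near $0$, and equal to $0$ on $[1,\infty)$. For $\gamma>0$, set

$$p(t)=x_1(0)+\gamma x_2(0)\big(1-e^{-t/\gamma}\big),\qquad \tilde r(t)=r(t)+\lambda(\gamma t)\big(p(t)-r(t)\big).$$

Then $\tilde{\mathbf r}(0)=x(0)$, $\tilde r=r$ for $t\ge1/\gamma$, and $\ddot{\tilde r}$ is bounded. For small $\gamma$, chosen without reference to the plant,

$$\|\tilde r\|\le\max\{\|r\|,\ |x_1(0)|+\gamma\bar x_2\}<\bar x_1,$$

$$\|\dot{\tilde r}\|\le\max\{\|\dot r\|,\ |x_2(0)|\}+2\gamma\bar x_1\|\lambda'\|<\bar x_2 .$$

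Given $(\bar u,T)$, put $\Lambda=(40\bar uT)^{-1/4}$. Run the controller of Section IV-B for the reference $\tilde r$, with

$$L=M=b_{\max}=\Lambda,\qquad b_{\min}=\mu=1/\Lambda,\qquad \rho=1/(10\Lambda^3).$$

These values satisfy (6) whenever $\Lambda\ge1$, and the initial error is zero.

Let $\bar u>\big(\|\ddot{\tilde r}-g(\tilde{\mathbf r})\|+\bar D\big)/b$. Since $\Lambda\to\infty$ as $T\to0$, Assumptions 2 and 3 hold for all sufficiently small $T$, and Theorem 1 applies. Its ultimate bound carries over to $r$, because $\tilde r=r$ after a finite time. ∎

## References

[1] T. Protoulis and A. Alexandridis, "Robust adaptive Lyapunov-based MPC for nonlinear systems with experimental validation on quadcopter attitude control," arXiv:2611.08762, 2026.

[2] A. Sasfi, M. N. Zeilinger, and J. Köhler, "Robust adaptive MPC using control contraction metrics," *Automatica*, vol. 155, 2023.

[3] J. Köhler, "Certainty-equivalent adaptive MPC for uncertain nonlinear systems," arXiv:2603.17843, 2026.

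[4] L. Lanza, D. Dennstädt, K. Worthmann, P. Schmitz, G. D. Şen, S. Trenn, and M. Schaller, "Sampled-data funnel control and its use for safe continual learning," *Syst. Control Lett.*, vol. 192, 105892, 2024.

[5] D. Dennstädt, L. Lanza, and K. Worthmann, "On model predictive control with sampled-data input for output tracking with prescribed performance," arXiv:2312.07394, 2023.

[6] J. Schaa and T. Berger, "Event-triggered funnel control for output reference tracking of unknown nonlinear systems," arXiv:2610.22153, 2026.

[7] J. G. Lee and S. Trenn, "Asymptotic tracking via funnel control," in *Proc. IEEE Conf. Decis. Control*, 2019.

[8] N. M. Boffi, S. Tu, and J.-J. E. Slotine, "Nonparametric adaptive control and prediction: Theory and randomized algorithms," arXiv:2106.03589, 2021.

[9] L.-L. Xie and L. Guo, "How much uncertainty can be dealt with by feedback?" *IEEE Trans. Autom. Control*, vol. 45, no. 12, 2000.

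[10] J.-P. Calliess, "Lazily adapted constant kinky inference for nonparametric regression and model-reference adaptive control," arXiv:1701.00178, 2017.

[11] D. Ho, H. M. Le, J. C. Doyle, and Y. Yue, "Online robust control of nonlinear systems with large uncertainty," arXiv:2103.11055, 2021.

[12] L. Wang, L. Marconi, and C. M. Kellett, "Robust implementable regulator design of general linear systems," arXiv:2102.13413, 2021.

[13] P. Mhaskar, N. H. El-Farra, and P. D. Christofides, "Stabilization of nonlinear systems with state and control constraints using Lyapunov-based predictive control," *Syst. Control Lett.*, vol. 55, 2006.

[14] D. Liberzon and S. Trenn, "The bang-bang funnel controller for uncertain nonlinear systems with arbitrary relative degree," *IEEE Trans. Autom. Control*, vol. 58, 2013.

[15] M. Milanese and C. Novara, "Set membership identification of nonlinear systems," *Automatica*, vol. 40, 2004.

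[16] H. J. Sussmann, "Existence and uniqueness of minimal realizations of nonlinear systems," *Math. Syst. Theory*, vol. 10, 1977.

[17] J. A. Yorke, "Periods of periodic solutions and the Lipschitz constant," *Proc. Amer. Math. Soc.*, vol. 22, 1969.

[18] S. Busenberg, D. Fisher, and M. Martelli, "Better bounds for periodic solutions of differential equations in Banach spaces," *Proc. Amer. Math. Soc.*, vol. 98, 1986.

[19] D. Cohn, L. Atlas, and R. Ladner, "Improving generalization with active learning," *Mach. Learn.*, vol. 15, 1994.
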